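# Distribution Regression with Unequal Bags: Minimax Theory and Implications for Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression, each input is a probability distribution observed only through a finite sample, called a bag. The learning theory of kernel methods for this problem gives sufficient conditions on a common bag size, although bags often differ widely in size and their sizes can often be chosen. We determine the minimax risk, up to constant factors, for every list of bag sizes and every degree of kernel smoothness. The upper bound is attained by a multilevel instrumental-variable estimator. The lower bound rests on distributions that disclose information in stages as a bag grows. We then find the total number of points needed to reach a given risk, over all sampling schemes including adaptive ones. Equal bags lose a polynomial factor exactly when the smoothness of the kernel is below an explicit threshold. We also obtain the exact rates, in the total number of points, for the Laplace and Gaussian kernels.

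## 1 Introduction

Distribution regression predicts a label from a probability distribution. The standard method maps each distribution to its mean embedding and runs kernel ridge regression on the embeddings. Sampling has two stages: first $n$ labeled distributions are drawn, and then $k_i$ points are drawn from the $i$-th one.

Szabó et al. (2016) stated the model with arbitrary $k_i$ and asked for the exact trade-off imposed by the second stage. They analyzed equal sizes, and showed that large enough bags preserve the one-stage rate of Caponnetto and De Vito (2007). Later work lowered the sufficient size (Fang et al., 2020; Bachoc et al., 2023).

These results leave two questions open. *What is the best achievable risk for a given list of bag sizes? How should a budget of $t$ points be divided among bags?* Both are difficult for the same reason. Small bags give biased features, large bags are expensive, and it is unclear how many large bags are needed to correct the small ones. We answer both questions up to constant factors.

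**Notations.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constants depending only on the parameters $s,b,c,L$ of Assumption 3.1. A number is *dyadic* if it lies in $\{1,2,4,\dots\}$. The letter $N$, with or without indices, always denotes a dyadic number. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 1.1 Our Main Results

Let $s$ be the smoothness of the kernel's feature map and put $h=\min(s,1)$. Let $b$ be the decay rate of the eigenvalues and $c$ the regularity of the target.

**Theorem 1.1** (Informal statement of Theorems 4.1 and 4.3). *For every list of bag sizes, the minimax risk is of order $\inf_\lambda\{\lambda^c+V(\lambda)\}$, where $V$ is the explicit function (1). Under the best sampling scheme, the total number of points needed to reach risk $\varepsilon$ is of order*
$$\varepsilon^{-1-\frac1{hc}}+\varepsilon^{-\frac1h-\frac1{bc}},$$
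*with an additional, unavoidable factor $\log^2(1/\varepsilon)$ when $s=1$.*

The table compares exponents of $1/\varepsilon$ in the total number of points. The last two columns take $b=c=2$.

| Sampling scheme | Exponent | $s=\frac12$ | $s=1$ |
|---|---|---|---|
| Equal bags, bound of Szabó et al. (2016) | $1+\frac1{bc}+\frac1h+\frac1{hc}$ | 4.25 | 2.75 |
| Equal bags, best possible | $\max\{1+\frac1c,\ 1+\frac1{bc}+\frac1s\}$ | 3.25 | 2.25 |
| Any scheme, best possible | $\max\{1+\frac1{hc},\ \frac1h+\frac1{bc}\}$ | 2.25 | 1.5 |

Our contributions are the following.

- We characterize the minimax risk for arbitrary bag sizes, with no logarithmic gap.
- We give optimal sampling designs and show that adaptive sampling does not improve on them. The rates are also exact for the Laplace and Gaussian kernels individually.
- We construct families of distributions that disclose hidden symbols at prescribed sample sizes. This lets a single lower bound add up the errors made at all scales.

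## 2 Related Works

**Theory of Distribution Regression.** Póczos et al. (2013) analyzed a local averaging estimator. Szabó et al. (2015, 2016) analyzed ridge regression on mean embeddings, and the first of these papers also gives upper bounds in terms of the total number of points. Fang et al. (2020) sharpened the analysis. Mao et al. (2022) treated indefinite kernels, and Meunier et al. (2022) treated sliced Wasserstein kernels. Bachoc et al. (2023) reduced the sufficient bag size for the Gaussian kernel. The kernel ridge results in this line are upper bounds for a common bag size.

Unequal bags motivate the Bayesian method of Law et al. (2018) and appear in the experiments of Wang et al. (2026). Kim and Kim (2026) suggest handling them through an effective bag size. We know of no earlier minimax analysis for unequal bags or for the choice of bag sizes.

**Bias Reduction and Noisy Inputs.** Using one replicate as an instrument for another is classical (Carroll et al., 2006). Cesa-Bianchi et al. (2010) used independent noisy copies to obtain unbiased products of kernel features. Our bias correction is the generalized jackknife of Schucany et al. (1971), studied for smooth functionals by Jiao and Han (2020) and Koltchinskii (2022). Our lower bounds use bump functions on high-dimensional packings, as in Nemirovski (2000), and random codebooks in the manner of Wyner (1975).

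**Multilevel Monte Carlo.** Telescoping over levels of accuracy is the idea of multilevel Monte Carlo (Giles, 2008). Antithetic differences for functions of a mean appear in Bujok et al. (2015) and Blanchet and Glynn (2015). Lemaire and Pagès (2017) combine levels with extrapolation, and Hu et al. (2021) use them in stochastic optimization. We borrow these devices. Regression requires one further step: the instrument and the regressor must be corrected to different accuracies.

## 3 Theoretical Setup

### 3.1 Two-stage Data with Unequal Bags

**Data model.** Let $(P_i,y_i)$ be i.i.d. with law $\rho$, where $P_i$ is a distribution on a space $\mathcal Z$ and $|y_i|\le1$. Given these pairs, the points $Z_{ij}\sim P_i$ are independent. For example, $P_i$ may describe the residents of a region, of whom $k_i$ are surveyed. It may also describe repeated noisy measurements of one object.

**Sampling schemes.** Under a *profile* $\mathbf k=(k_1,\dots,k_n)$ of positive integers, the learner observes $y_i,Z_{i1},\dots,Z_{ik_i}$ for $i\le n$. Under a *sequential design* with budget $t$, the learner takes at most $t$ steps. At each step, based on everything seen so far, it does one of two things. It either draws one more point from an open bag, or opens a new bag and receives its label and first point.

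### 3.2 Kernel Regression on Mean Embeddings

Let $\phi$ map $\mathcal Z$ measurably into the closed unit ball $\mathbb B$ of a separable Hilbert space, and put $x_P=\int\phi\,dP$. Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel on that space, with features in a separable Hilbert space $\mathcal H$. Define
$$T=\mathbb E[\Phi(x_P)\otimes\Phi(x_P)],\qquad T_\lambda=T+\lambda,\qquad f^*(P)=\mathbb E[y\mid P].$$
As in Szabó et al. (2016), the risk of an estimator $\hat f$ is its excess squared error on a fresh distribution, $\mathbb E(\hat f(P)-f^*(P))^2$. The expectation includes the training data.

### 3.3 Assumptions and Definitions

Fix $s>0$, $b>1$, $c\in[1,2]$ and $L\ge1$. Put $q=\lceil s\rceil$ and $h=\min(s,1)$.

**Assumption 3.1.**

- *Smooth features.* On $\mathbb B$, the Fréchet derivatives of $\Phi$ of orders $0,\dots,q-1$ have norm at most $L$. The last of them is Hölder with exponent $s-q+1$ and constant $L$. We abbreviate this as $\|\Phi\|_{C^s}\le L$.
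- *Eigenvalue decay.* The $j$-th eigenvalue of $T$ is at most $Lj^{-b}$.
- *Source condition.* $f^*(P)=\langle w^*,\Phi(x_P)\rangle$, where $w^*=T^{(c-1)/2}g$ and $\|g\|\le L$.

For $s\le1$ and an injective embedding, this is the well-specified setting of Szabó et al. (2016). The minimax risk of a profile is
$$R^*(\mathbf k)=\sup_{(\phi,\Phi)}\ \inf_{\hat f}\ \sup_\rho\ \mathbb E(\hat f(P)-f^*(P))^2,$$
where the suprema are subject to Assumption 3.1. The learner therefore knows both feature maps.

**Definition 3.2** (Variance of a profile). For $\lambda\in(0,1]$, let
$$u_i=\min\{\lambda^{1/b},\lambda k_i^h\},\qquad m(N)=\#\{i:k_i\ge N\},\qquad I(N)=\sum_{i:k_i\ge N}u_i .$$
With $1/0=\infty$, define
$$V(\lambda)=\min_{N_0}\Bigg\{\frac1{I(N_0)}+\sum_{N_0<N\le\lambda^{-1/s}}\frac1{\lambda N^s\,m(N)}\Bigg\}+\sum_{N\le\lambda^{-c/s}}\frac1{N^s\,I(N)}.\tag{1}$$

The weight $u_i$ is the precision that bag $i$ contributes at regularization level $\lambda$.

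## 4 Main Results

**Theorem 4.1.** *For every profile $\mathbf k$,*
$$R^*(\mathbf k)\asymp\inf_{0<\lambda\le1}\{\lambda^c+V(\lambda)\}.$$

**Remark.** The term $1/I(N_0)$ in (1) is the variance of a weighted regression on the bags of size at least $N_0$. The first sum is the cost of correcting the features until they are good instruments, which requires squared bias $\lambda$. The last sum is the cost of correcting the residuals, which requires the smaller squared bias $\lambda^c$.

For comparison, we record the special case of equal bags.

**Corollary 4.2.** *For $n$ bags of size $k$,*
$$R^*\asymp n^{-\frac{bc}{bc+1}}+(nk^h)^{-\frac c{c+1}}+k^{-s}.$$

Indeed, $V(\lambda)$ is finite exactly when every $N\le\lambda^{-c/s}$ is at most $k$. In that case $V(\lambda)\asymp(\lambda^{-1/b}+\lambda^{-1}k^{-h})/n$, and optimizing over $\lambda$ gives the formula.

### 4.1 Implication to Sampling Design

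Let $t^*(\varepsilon)$ be the least budget with the following property: for every admissible $(\phi,\Phi)$, some sequential design and estimator have risk at most $\varepsilon$ under all admissible $\rho$.

**Theorem 4.3.** *For all sufficiently small $\varepsilon$,*
$$t^*(\varepsilon)\asymp\begin{cases}\varepsilon^{-1-\frac1{sc}}+\varepsilon^{-\frac1s-\frac1{bc}},&s<1,\\[2pt] \varepsilon^{-1-\frac1c}\log^2(1/\varepsilon),&s=1,\\[2pt] \varepsilon^{-1-\frac1c},&s>1.\end{cases}$$
*A fixed profile attains this order. For $s\ne1$ it uses only $O(\varepsilon^{-1-1/(bc)})$ labels, which is the one-stage order.*

By Corollary 4.2, equal bags need order $\varepsilon^{-1-1/c}+\varepsilon^{-1-1/(bc)-1/s}$ points. They are therefore optimal when $s\ge bc/(b-1)$, and they lose a power of $1/\varepsilon$ otherwise.

The preceding results concern the worst kernel of a given smoothness. The next one concerns specific kernels.

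**Theorem 4.4.** *Fix any nonconstant $\phi$, and let $K(x,x')=\exp(-\|x-x'\|^{2h})$ with $0<h\le1$. Under the eigenvalue and source conditions, the minimax risk over sequential designs with budget $t$ is of order*
$$t^{-\frac{hc}{hc+1}},$$
*with constants that may also depend on $\phi$.*

The rate is thus $t^{-c/(c+2)}$ for the Laplace kernel and $t^{-c/(c+1)}$ for the Gaussian kernel.

## 5 Proof Details

**Proof roadmap for Theorem 4.1.** For the upper bound, we estimate the normal equations by a telescoping sum over dyadic bag sizes and solve them over a ball. Only second moments are needed. For the lower bound, we hide parts of the feature vector so that each part becomes visible only at a prescribed bag size. Three choices of the hidden parts account for all the terms of (1).

### 5.1 Key Proof Techniques

**Step 1: Build multilevel features.** Let
$$R(z)=\prod_{i=1}^{q-1}\frac{z-2^i}{1-2^i}=\sum_{j=0}^{q-1}R_jz^j .$$
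For $N\ge2^{q+1}$, take a block of $N/2$ points from $P$ and split it into $2^q$ equal groups. For a set $S$ of groups, let $X_S$ be the mean of $\phi$ over their points. Let $M_j$ be the average of $\Phi(X_S)$ over all $S$ with $|S|=2^{q-j}$. Define
$$F_N=\sum_{j<q}R_jM_j,\qquad \Delta_N=\sum_{j<q}R_j(M_j-M_{j+1}),\qquad \bar F_N=\mathbb E[F_N\mid P].$$
For $N\ge2^{q+2}$, we have $\mathbb E[\Delta_N\mid P]=\bar F_N-\bar F_{N/2}$.

**Lemma 5.1.** *We have $\|F_N\|\lesssim1$. Conditionally on any $P$,*
$$\|\bar F_N-\Phi(x_P)\|^2\lesssim N^{-s},\qquad \mathbb E\|\Delta_N\|^2\lesssim N^{-s},\qquad \mathbb E\|F_N-\Phi(x_P)\|^2\lesssim N^{-h}.$$

**Step 2: Combine the levels.** Take two disjoint halves of each bag, each of size $\lfloor k_i/2\rfloor$. If $k_i\ge N$, each half contains $\lfloor k_i/N\rfloor$ disjoint blocks of size $N/2$. Let $F_{i,N}$ and $\Delta_{i,N}$ be the averages of $F_N$ and $\Delta_N$ over these blocks in the first half. Primes denote the same quantities for the second half.

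Let $N_1$ be the largest dyadic number not exceeding $\lambda^{-1/s}$, and choose $2^{q+1}\le N_0\le N_1\le N_2$. Let $N^{(i)}$ be the largest dyadic number not exceeding $\min(k_i,N_1)$. Define
$$\begin{aligned}\hat G(w)={}&\sum_{i:k_i\ge N_0}\frac{u_i}{I(N_0)}\,F_{i,N^{(i)}}\big(y_i-\langle w,F'_{i,N^{(i)}}\rangle\big)\\
&+\sum_{N_0<N\le N_1}\frac{1-I(N)/I(N_0)}{m(N)}\sum_{i:k_i\ge N}\Big[\Delta_{i,N}\big(y_i-\langle w,F'_{i,N}\rangle\big)-F_{i,N/2}\langle w,\Delta'_{i,N}\rangle\Big]\\
&-\sum_{N_1<N\le N_2}\ \sum_{i:k_i\ge N}\frac{u_i}{I(N)}\,F_{i,N_1}\langle w,\Delta'_{i,N}\rangle .\end{aligned}\tag{2}$$
The estimator is $\hat f(P)=\langle\hat w,\Phi(x_P)\rangle$, where $\|\hat w\|\le L^2$ and
$$\langle\hat G(\hat w)-\Gamma\lambda\hat w,\ w-\hat w\rangle\le0\quad\text{whenever }\|w\|\le L^2.\tag{3}$$
The constant $\Gamma$ is fixed in Section A.1.

A solution exists by Brouwer's theorem. Apply it to the projection of $w+\hat G(w)-\Gamma\lambda w$ onto the ball, within the finite-dimensional span of the observed features. Any measurable choice of solution will do.

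**Step 3: Disclose information in stages.** The lower bounds use the following construction.

**Lemma 5.2.** *Let $\nu_1,\dots,\nu_\Lambda$ be positive integers with $\nu_{\ell+1}\ge256\nu_\ell$. Let $\mathcal A_1,\dots,\mathcal A_\Lambda$ be finite sets, $t\in\mathbb N$ and $\delta>0$. There exist $d$ and, for each $a\in\prod_\ell\mathcal A_\ell$, a random distribution $P_a$ on $\{\pm1\}^d$ with the following properties.*

1. *For any Hilbert-valued maps $v_\ell$ on $\mathcal A_\ell$ with $\|v_\ell\|\le\nu_\ell^{-s/2}$, there is a map $\Psi$ with $C^s$ norm $\lesssim1$ on all of $\mathbb R^d$ such that, always,*
$$\Psi\Big(d^{-1/2}\!\int z\,dP_a(z)\Big)=\sum_\ell v_\ell(a_\ell).$$
2. *There is a simulator that outputs $Z_1,\dots,Z_t$, where $Z_k$ uses only the earlier outputs, fresh randomness, and the symbols $a_\ell$ with $\nu_\ell\le k$. Given $a$, its output is within $\delta$ in total variation of the law obtained by drawing $P_a$ and then $t$ points from it.*

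## 6 Conclusion and Limitations

We determined the minimax risk of kernel distribution regression for every profile of bag sizes, and the optimal use of a sampling budget.

The analysis has three limitations. First, the estimator needs to know $s,b,c,L$, and the target must lie in the kernel's function space. Second, the lower bounds in Theorems 4.1 and 4.3 choose the kernel according to the profile or budget. A particular kernel can be easier, as Theorem 4.4 shows. Third, the risk is evaluated at the exact test distribution, so a finite test bag adds its own error.

# Appendix

## A Detailed Proofs

### A.1 Upper Bound in Theorem 4.1

**Proposition A.1.** *If the denominators in (2) are positive, the risk of the estimator (3) is at most a constant times*
$$\lambda^c+B+\frac1{I(N_0)}+\sum_{N_0<N\le N_1}\frac1{\lambda N^sm(N)}+\sum_{N_1<N\le N_2}\frac1{N^sI(N)},$$
*where $B=\mathbb E\langle w^*,\bar F_{N_2}-\Phi(x_P)\rangle^2$.*

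*Proof.* **The mean of $\hat G$.** Put $G_N(w)=\mathbb E[\bar F_N(y-\langle w,\bar F_N\rangle)]$. The two halves of a bag are independent given $(P,y)$. Hence the first line of (2) has mean $\sum_{k_i\ge N_0}u_iG_{N^{(i)}}/I(N_0)$, and each bracket in the second line has mean $G_N-G_{N/2}$.

The factor $1-I(N)/I(N_0)$ is the total weight of the bags in the first line that have $N^{(i)}<N$. So the first two lines telescope to $G_{N_1}$. Adding the third line gives
$$G(w):=\mathbb E\hat G(w)=\mathbb E\big[\bar F_{N_1}(y-\langle w,\bar F_{N_2}\rangle)\big].$$

**A deterministic inequality.** Write $\Phi=\Phi(x_P)$ and $\bar F_{N_j}=\Phi+\delta_j$ for $j=1,2$. By Lemma 5.1, $\|\delta_j\|^2\le C_0\lambda$ for a constant $C_0$. Set $\Gamma=(3C_0+1)/2$ and $e=\hat w-w^*$.

For real numbers, $(x+x_1)(x+x_2)\ge(x^2-x_1^2-x_2^2)/2$. Holding $e$ fixed in the expectation, we obtain
$$\begin{aligned}\langle G(\hat w),e\rangle&=-\mathbb E\big[\langle e,\Phi+\delta_1\rangle\big(\langle e,\Phi+\delta_2\rangle+\langle w^*,\delta_2\rangle\big)\big]\\&\le-\tfrac12\langle Te,e\rangle+\tfrac32C_0\lambda\|e\|^2+B .\end{aligned}$$
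Since $\|w^*\|\le L^2$, (3) gives $\langle\hat G(\hat w)-\Gamma\lambda\hat w,e\rangle\ge0$. Let
$$\mathcal D=\sup_{\|w\|\le L^2}\|T_\lambda^{-1/2}(\hat G-G)(w)\|.$$
The two inequalities combine to give
$$\tfrac12\|T_\lambda^{1/2}e\|^2\le B+\big(\mathcal D+\Gamma\lambda\|T_\lambda^{-1/2}w^*\|\big)\|T_\lambda^{1/2}e\|.$$
The source condition with $c\le2$ gives $\lambda\|T_\lambda^{-1/2}w^*\|\le L\lambda^{c/2}$. Therefore $\langle Te,e\rangle\lesssim\lambda^c+B+\mathcal D^2$. The risk is $\mathbb E\langle Te,e\rangle$, so it remains to bound $\mathbb E\mathcal D^2$.

**The variance.** Averaging over blocks in Lemma 5.1 gives
$$\mathbb E\|F_{i,N}-\Phi(x_{P_i})\|^2\lesssim N^{-s}+N^{1-h}/k_i\le N^{-s}+k_i^{-h}.$$
Either $N^{(i)}=N_1$ or $N^{(i)}>k_i/2$. The eigenvalue decay gives $\operatorname{tr}(TT_\lambda^{-1})\lesssim\lambda^{-1/b}$. Consequently,
$$\mathbb E\|T_\lambda^{-1/2}F_{i,N^{(i)}}\|^2\lesssim\lambda^{-1/b}+\lambda^{-1}k_i^{-h}\lesssim1/u_i .\tag{4}$$

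Regard $T_\lambda^{-1/2}\hat G$ as a linear operator applied to $(1,w)$. Then $\mathcal D$ is at most a constant times the Hilbert–Schmidt norm of the centered operator. Each line of (2) is a sum over independent bags of finitely many rank-one operators. We bound the variance of each line by the sum over bags of their second moments.

By (4), the first line contributes $\lesssim\sum_{k_i\ge N_0}u_i/I(N_0)^2=1/I(N_0)$.

In the second line, the term $(i,N)$ has root mean square norm $\lesssim N^{-s/2}/(\sqrt\lambda\,m(N))$. For $N\le N'$, exactly $m(N')$ bags occur at both levels. By Minkowski's inequality within each bag, this line contributes
$$\lesssim\sum_{N\le N'}\frac{(NN')^{-s/2}\,m(N')}{\lambda\,m(N)m(N')}\lesssim\sum_{N}\frac1{\lambda N^sm(N)},$$
with both indices in $(N_0,N_1]$.

In the third line, (4) and the conditional independence of the halves bound the root mean square norm of the term $(i,N)$ by a constant times $\sqrt{u_i}\,N^{-s/2}/I(N)$. This line contributes
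$$\lesssim\sum_{N\le N'}\frac{(NN')^{-s/2}\,I(N')}{I(N)I(N')}\lesssim\sum_N\frac1{N^sI(N)},$$
with both indices in $(N_1,N_2]$. ∎

To deduce the upper bound, fix $\lambda$ with $V(\lambda)<\infty$. If $N_1<2^{q+1}$, then $\lambda\gtrsim1$ and the zero estimator suffices.

Otherwise let $N_2$ be the largest dyadic number not exceeding $\lambda^{-c/s}$. Lemma 5.1 gives $B\lesssim\lambda^c$. Take the minimizer $N_0$ in (1) and move it to the nearest point of $[2^{q+1},N_1]$. Lowering it to $N_1$ does not increase the bound. Raising it to $2^{q+1}$ costs at most $1/I(2^{q+1})$, which is at most a constant times the last sum in (1). Proposition A.1 now gives risk $\lesssim\lambda^c+V(\lambda)$.

### A.2 Lower Bound in Theorem 4.1

It suffices to prove that
$$V(\lambda)\ge\lambda^c\quad\Longrightarrow\quad R^*(\mathbf k)\gtrsim\lambda^c.\tag{5}$$
Indeed, let $\lambda_*=\inf\{\lambda:V(\lambda)<\lambda^c\}$, with $\lambda_*=1$ if the set is empty. Since $V(1)\le2$, we have $\inf_\lambda\{\lambda^c+V(\lambda)\}\le3\lambda_*^c$. Also $\lambda_*>0$ because $V\ge1/n$, and (5) applies at $\lambda_*/2$.

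#### A.2.1 Reduction to Three Cases

Let $N'$ be the largest dyadic number not exceeding $\lambda^{-(1-1/b)/s}$. Put
$$V_N=\frac1{\lambda N^sm(N)},\qquad \tilde I(N)=\sum_{i:k_i\ge N}\min\{\lambda^{1/b},\lambda k_i\}.$$
We claim that $V(\lambda)\ge\lambda^c$ implies one of the following.

- **(a)** $\sum_{N'\le N\le\lambda^{-1/s}}V_N\gtrsim\lambda^c$.
- **(b)** For some $N_0$, both $\tilde I(N_0)\lesssim\lambda^{-c}$ and $\sum_{N_0\le N\le N'}V_N\gtrsim\lambda^c$.
- **(c)** $\sum_{N\le\lambda^{-c/s}}1/(N^s\tilde I(N))\gtrsim\lambda^c$.

Suppose $s\le1$. Bags with $k_i\ge N'$ have $u_i\ge\lambda N'^s$, so $1/I(N')\le V_{N'}$. Take $N_0=N'$ in (1). The terms of the last sum with $N\le N'$ add up to $\lesssim1/I(N')$. For $N>N'$ we have $I(N)=\tilde I(N)$. Hence (a) or (c) holds.

Suppose $s>1$, so that $I=\tilde I$. If the sum in (c) is below $\lambda^c/2$ and the sum in (a) is below $\lambda^c/4$, then every $N_0\le N'$ satisfies
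$$\frac1{I(N_0)}+\sum_{N_0<N\le N'}V_N\ge\frac{\lambda^c}4 .$$
Let $N_0$ be the least dyadic number with $1/I(N_0)\ge\lambda^c/8$. The display at $N'$ shows that $N_0\le N'$. If $N_0=1$, then (c) holds. Otherwise the display at $N_0/2$ gives (b). This proves the claim.

In each case, restrict the sum to the best residue class of $\log_2N$ modulo 8. This gives levels $\nu_1<\dots<\nu_\Lambda$ as in Lemma 5.2. Choose positive rational weights $p_\ell$, summing to one, such that
$$p_\ell\lambda^c\lesssim\text{the term of the sum at level }\nu_\ell .\tag{6}$$
If some term is infinite, keep only that level. Write $\eta_\ell=\nu_\ell^{-s/2}$ and $\alpha=\alpha_0\lambda^{c/2}$.

#### A.2.2 A Common Construction

Each bag has latent variables $J\in\{1,\dots,D\}$, $\xi\in[-1,1]$ and $a=(a_1,\dots,a_\Lambda)$. A point is a triple $(J,\beta,z)$. Here $\beta$ is a sign with mean $\xi$, and independently $z\sim P_a$, with one $P_a$ drawn per bag.

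Let $\phi(J,\beta,z)=(\beta e_J,\,z/\sqrt d)/\sqrt2$. Let $\Phi(x',x'')=\kappa(v_0+\sqrt2x'+\Psi(\sqrt2x''))$, where $\|v_0\|\le1$. Then
$$\Phi(x_P)=\kappa\Big(v_0+\xi e_J+\sum_\ell v_\ell(a_\ell)\Big),$$
and $\|\Phi\|_{C^s}\le1$ for a small constant $\kappa$. Labels are signs with conditional mean $f_\theta$, where $\theta$ is an unknown sign vector. We choose $\kappa$ first and the small constant $\alpha_0$ last.

In the *ideal experiment*, the learner sees the label and the pairs $(J,\beta)$, and receives $a_\ell$ together with the $\nu_\ell$-th point of the bag. By Lemma 5.2, this experiment can simulate any scheme that draws at most $t$ points, with total variation error at most $t\delta$. Estimators may be clipped to $[-1,1]$, so the risk changes by at most $4t\delta$. Since $\delta$ is arbitrary, it suffices to prove lower bounds in the ideal experiment.

In each case we show that flipping one coordinate of $\theta$ gives KL divergence $\lesssim\alpha_0^2$. Lemma C.1 then yields risk $\gtrsim\alpha^2$, which is (5).

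#### A.2.3 Case (a): Hidden Features

Take $D=1$, $\xi=0$ and $v_0=0$. Let $D_\ell=\lfloor\eta_\ell^2/\lambda\rfloor\ge1$. Since $\nu_1\ge N'$, we have $\sum_\ell D_\ell\lesssim\lambda^{-1/b}$. Let the symbols $a_\ell=(J_\ell,\sigma_\ell)$ be independent and uniform on $\{1,\dots,D_\ell\}\times\{\pm1\}$. With orthonormal vectors $e_{\ell,j}$, set
$$v_\ell=\sqrt{D_\ell\lambda}\,\sigma_\ell e_{\ell,J_\ell},\qquad f_\theta=\alpha\sum_\ell\sqrt{p_\ell}\,\sigma_\ell\theta_{\ell,J_\ell}.$$
On the span of the features, $T$ is $\kappa^2\lambda$ times the identity, and $\|g\|^2=\alpha^2/(\kappa^2\lambda)^c$. Thus Assumption 3.1 holds. Also $|f_\theta|\le\alpha\sqrt\Lambda\le1/2$, since $\Lambda\lesssim\log(e/\lambda)$.

Flip the coordinate $(\ell,j)$. Before the $\nu_\ell$-th point, the law of a bag's data is unchanged. At that point, reveal all its remaining symbols, which can only increase the divergence. Their conditional density with respect to the uniform law lies in $[1/3,3]$. It changes by at most $4\alpha\sqrt{p_\ell}$, and only on $\{J_\ell=j\}$. The chain rule (Section C) gives, for any fixed or sequential design,
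$$\mathrm{KL}\lesssim\frac{\alpha^2p_\ell}{D_\ell}\,\mathbb E_\theta m(\nu_\ell)\lesssim\alpha^2p_\ell\,\lambda\nu_\ell^s\,\mathbb E_\theta m(\nu_\ell).\tag{7}$$
For a fixed profile, (6) makes this $\lesssim\alpha_0^2$.

#### A.2.4 Case (b): A Masked Linear Feature

Let $D=\lfloor\lambda^{-1/b}\rfloor$ and $\tau=\sqrt{D\lambda}/4$. Since $\nu_\ell\le N'$, we have $\tau\le\eta_\ell/4$. Let $J$ and a sign $\sigma$ be independent and uniform. Put $\bar p_\ell=p_1+\dots+p_\ell$, with $\bar p_0=0$.

Choose a lattice in $\mathbb R$ that contains every $\bar p_\ell\tau$. Let $\omega_0,\dots,\omega_{\Lambda-1}$ be independent lattice variables, independent of $(J,\sigma)$, with
$$\mathbb P(\omega_j=x)\propto(\eta_{j+1}/4-|x|)_+^2 .$$
Put $\omega_\Lambda=0$. Shifting $\omega_j$ by a lattice element $x$ changes its law by
$$H^2\lesssim x^2/\eta_{j+1}^2.\tag{8}$$
To see this, let $\iota\le\tau$ be the lattice spacing. The normalizing constant is $\asymp\eta_{j+1}^3/\iota$. The unnormalized square roots differ by at most $|x|$, at $\lesssim\eta_{j+1}/\iota$ points.

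Set $W_\ell=\omega_\ell+\bar p_\ell\tau\sigma$, and take
$$v_0=0,\qquad \xi=W_0,\qquad a_\ell=(J,W_\ell-W_{\ell-1}),\qquad v_\ell=(W_\ell-W_{\ell-1})e_J .$$
Then $\|v_\ell\|\le\eta_\ell$, and the sum telescopes to $\Phi(x_P)=\kappa\tau\sigma e_J$. Let $f_\theta=\alpha\theta_J\sigma$. Now $T$ is $\kappa^2\lambda/16$ times the identity on $\mathbb R^D$, so Assumption 3.1 holds as in case (a).

Consider a bag of size $k$ and condition on $J$. Let $O_\pm$ be the law of its disclosed symbols and its signs $\beta$, given $\sigma=\pm1$. If $k<\nu_1$, then $O_+=O_-$, because $\xi=\omega_0$ is independent of $\sigma$.

Otherwise let $\ell$ be the last disclosed level. For $j\le\ell$, put
$$W'_j=W_j-\bar p_\ell\tau\sigma=\omega_j-(\bar p_\ell-\bar p_j)\tau\sigma .$$
These variables are independent given $\sigma$, and they determine the disclosed symbols. The law of $W'_\ell$ does not depend on $\sigma$. Given all the $W'_j$, the signs have mean $W'_0+\bar p_\ell\tau\sigma$, which lies in $[-3/4,3/4]$ for either value of $\sigma$. By (8), (11) and the triangle inequality for $H$,
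$$H^2(O_+,O_-)\lesssim k\tau^2+\tau^2\sum_{j<\ell}\frac{(\bar p_\ell-\bar p_j)^2}{\eta_{j+1}^2}\lesssim k\tau^2+\tau^2\sum_{j=1}^{\ell}\frac{p_j^2}{\eta_j^2}.$$
The last step is Young's convolution inequality. It applies because
$$\frac{\bar p_\ell-\bar p_j}{\eta_{j+1}}=\sum_{j<j'\le\ell}\frac{p_{j'}}{\eta_{j'}}\cdot\frac{\eta_{j'}}{\eta_{j+1}}$$
and the last ratio decays geometrically in $j'-j$.

Apply Lemma C.2 with label densities $1\pm\alpha y$, and recall that $H^2\le2$. A bag has a given index $J$ with probability $1/D$. Flipping one coordinate therefore gives
$$\mathrm{KL}\lesssim\alpha^2\Big(\tilde I(\nu_1)+\sum_\ell p_\ell^2\,\lambda\nu_\ell^s\,m(\nu_\ell)\Big)\lesssim\alpha_0^2,$$
by $\nu_1\ge N_0$, condition (b) and (6).

#### A.2.5 Case (c): A Hidden Confounder

Take $D,\tau,J,\sigma$ as in case (b), and let $\xi=\tau\sigma$. Put $r_\ell=\alpha p_\ell/\eta_\ell$. Since $\eta_\ell\ge\lambda^{c/2}$, we have $\sum_\ell r_\ell\le\alpha_0$.

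Given $(J,\sigma)$, let the $a_\ell$ be independent signs with means $r_\ell\theta_J\sigma$. Take $v_0=e_0$ and $v_\ell=\eta_\ell a_\ell e_0$, where $e_0$ is a unit vector orthogonal to $\mathbb R^D$. For a small constant $f_0$, set
$$f_\theta=f_0\Big(1+\sum_\ell\eta_\ell a_\ell-\alpha\theta_J\sigma\Big)=f_0\Big(1+\sum_\ell\eta_\ell(a_\ell-r_\ell\theta_J\sigma)\Big).$$
This corresponds to $w^*=(f_0/\kappa)\big(e_0-(\alpha/\tau)\sum_j\theta_je_j\big)$.

The law of $(J,\sigma,a)$ has density in $[1/2,3/2]$ with respect to the uniform law. Hence $T_\circ/2\preceq T\preceq3T_\circ/2$, where
$$T_\circ=\kappa^2\operatorname{diag}\Big(1+\sum_\ell\eta_\ell^2,\ \tfrac\lambda{16},\dots,\tfrac\lambda{16}\Big).$$
This gives the eigenvalue condition. The map $A\mapsto A^{1-c}$ is operator decreasing for $c\in[1,2]$, so
$$\|g\|^2\lesssim f_0^2\kappa^{-2c}(1+\lambda^{-c}\alpha^2).$$
For small $f_0$, the source condition holds and $|f_\theta|\le1/2$.

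Suppose levels $1,\dots,\ell$ are disclosed, where $\ell$ may be zero. Given $J$ and $\theta_J\sigma=\pm1$, the density of $(a_1,\dots,a_\ell,y)$ with respect to the uniform law is
$$\psi_\pm=\prod_{j\le\ell}(1\pm r_ja_j)\cdot\Big(1+yf_0\Big(1+\sum_{j\le\ell}\eta_j(a_j\mp r_j)\Big)\Big).\tag{9}$$
Thus $\psi_\pm\ge1/4$ and $|\psi_+-\psi_-|\lesssim\sum_{j\le\ell}r_j$. Given $\sigma$, the $k$ signs are independent of these variables, and their two laws satisfy $H^2\lesssim\min(1,k\tau^2)$. By Lemma C.2, flipping one coordinate gives
$$\mathrm{KL}\lesssim\sum_i\min\{\lambda^{1/b},\lambda k_i\}\Big(\sum_{\ell:\nu_\ell\le k_i}r_\ell\Big)^2\lesssim\sum_{\ell\le\ell'}r_\ell r_{\ell'}\tilde I(\nu_{\ell'}).$$
Here (6) reads $p_{\ell'}\lambda^c\tilde I(\nu_{\ell'})\lesssim\eta_{\ell'}^2$. The last sum is therefore
$$\lesssim\alpha_0^2\sum_{\ell\le\ell'}p_\ell\,\frac{\eta_{\ell'}}{\eta_\ell}\lesssim\alpha_0^2 .$$
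This completes the proof of Theorem 4.1. ∎

### A.3 Optimal Budgets: Proof of Theorem 4.3

We work with $\lambda^c\asymp\varepsilon$.

**The design.** Put $k_0=\lambda^{-(1-1/b)/h}$, and let $N_0$ be the largest dyadic number not exceeding $k_0$. Take $\lceil\lambda^{-c-1/b}\rceil$ bags of size $\lceil k_0\rceil$. These contain $\lesssim\lambda^{-c-1/h}$ points. For each $N_0<N\le\lambda^{-c/s}$, add $\lceil g_Nn_N\rceil$ bags of size $N$, where $g_N\ge1$ and
$$n_N=\begin{cases}\lambda^{-c-1}N^{-s},&N\le\lambda^{-1/s},\\ \lambda^{-c-1/b}N^{-s},&N>\lambda^{-1/s}.\end{cases}$$
Since $n_N\ge1$, rounding costs only a constant factor. Every bag has $u_i=\lambda^{1/b}$, so (1) gives
$$V(\lambda)\lesssim\lambda^c\Big(1+\sum_N1/g_N\Big).$$

For $s=1$, take $g_N=\log(e/\lambda)$. Then $\sum_N1/g_N\lesssim1$, and the design uses $\lesssim\lambda^{-c-1}\log^2(e/\lambda)$ points.

For $s\ne1$, put $\zeta=\min(s,|1-s|)/2$ and take
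$$g_N=\min_{x\in\{N_0,\ \lambda^{-1/s},\ \lambda^{-c/s}\}}\max(N/x,\ x/N)^\zeta .$$
Again $\sum_N1/g_N\lesssim1$. The bound $g_N\le(N/N_0)^\zeta$ shows that there are $\lesssim\lambda^{-c-1/b}$ bags. For $s>1$, it also shows that $\sum_NNg_Nn_N\lesssim\lambda^{-c-1}$.

For $s<1$, bound $g_N$ by using the upper endpoint of each of the two ranges of $N$. The resulting geometric sums give
$$\sum_NNg_Nn_N\lesssim\lambda^{-c-1/s}+\lambda^{-c/s-1/b}.$$
Theorem 4.1 now gives all the upper bounds.

**Lower bound for $s<1$.** First use the construction of case (a) with the single level $\nu_1=N_1$, the largest dyadic number not exceeding $\lambda^{-1/s}$. Any design has $m(\nu_1)\le t/\nu_1$. By (7), $\mathrm{KL}\lesssim\alpha_0^2$ whenever $t\le\lambda^{-c-1/s}$.

Next use case (c) with the single level $\nu_1=\lfloor\lambda^{-c/s}\rfloor\ge2$. By (9), the data in a bag before its $\nu_1$-th point have a law that does not depend on $\theta$, even jointly with $\sigma$. At that point reveal $\sigma$ and $a_1$. By (9), this step has divergence $\lesssim r_1^2\le\alpha_0^2$, and only for the coordinate $J$ of that bag.

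At most $t/\nu_1$ bags reach this step. The divergence averaged over the $D$ coordinates is therefore $\lesssim\alpha_0^2t/(\nu_1D)$. This is $\lesssim\alpha_0^2$ whenever $t\le\lambda^{-c/s-1/b}$. In both constructions, Lemma C.1 gives risk $\gtrsim\lambda^c$.

**Lower bound for $s=1$.** Use case (a) with every eighth dyadic level in $[N',\lambda^{-1}]$. Then $\Lambda\asymp\log(1/\lambda)$. Take $p_\ell=1/\Lambda$. Any design satisfies $\sum_\ell\nu_\ell m(\nu_\ell)\le2t$. By (7), the weighted average divergence in Lemma C.1 is
$$\lesssim\alpha^2\lambda\sum_\ell p_\ell^2\,\nu_\ell\,\mathbb E\,m(\nu_\ell)\lesssim\alpha_0^2\lambda^{c+1}t/\Lambda^2,$$
where the expectation also averages over $\theta$. The risk is thus $\gtrsim\lambda^c$ whenever $t\le\lambda^{-c-1}\Lambda^2$.

**Lower bound for $s>1$.** The Gaussian feature map on $\mathbb R$ has bounded derivatives of every order, so a constant multiple of it is admissible. The lower bound in the next section, with $h=1$, applies to this multiple with only the constants changed. ∎

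### A.4 Standard Kernels: Proof of Theorem 4.4

**Lower bound.** Choose $z_\pm$ with $\phi(z_+)\ne\phi(z_-)$. Let $\sigma$ be a uniform sign, and let $P_\sigma$ give mass $(1\pm\tau\sigma)/2$ to $z_\pm$, where $\tau\le1/2$.

The two feature vectors $\Phi_\sigma=\Phi(x_{P_\sigma})$ have equal norm. Hence $\Phi_++\Phi_-$ and $\Phi_+-\Phi_-$ are orthogonal eigenvectors of $T$. The first has eigenvalue at most one, and the second has eigenvalue
$$\mu=\tfrac14\|\Phi_+-\Phi_-\|^2\asymp\tau^{2h}.$$
For small $\tau$, the two targets $f_\theta=\theta\alpha\sigma$ with $\theta=\pm1$ and $\alpha=\mu^{c/2}$ satisfy the eigenvalue and source conditions. Let labels be signs with mean $f_\theta$. Their marginal law is uniform under both targets.

Let $M$ be the posterior mean of $\sigma$ given only the points drawn so far from a bag. Given the label as well, the posterior mean is
$$\frac{M+\theta\alpha y}{1+\theta\alpha yM}.$$
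Its two values differ by at most $2\alpha$. The next point, viewed as a sign, thus has two possible means in $[-1/2,1/2]$ that differ by at most $2\alpha\tau$. By (11) and the chain rule, $\mathrm{KL}\lesssim t\alpha^2\tau^2$ under any design.

Take $\tau$ to be a small multiple of $t^{-1/(2hc+2)}$. Lemma C.1 gives risk $\gtrsim\alpha^2\asymp t^{-hc/(hc+1)}$.

**Upper bound.** For $h=1$, the Gaussian feature map has first and second derivatives bounded independently of the dimension. Apply the design of Section A.3 with $s=2$.

For $h<1$, we have $\|\Phi(x)-\Phi(x')\|^2\le2\|x-x'\|^{2h}$, so we may take $s=h$. Use the design of Section A.3 without the levels above $\lambda^{-1/h}$. It contains $\lesssim\lambda^{-c-1/h}$ points. Apply Proposition A.1 with $N_2=N_1$. It remains to show that $B\lesssim\lambda^c$.

Here $F_{N_1}=\Phi(X)$, where $X$ is the mean of $\phi$ over $M=N_1/2$ points. The function $x\mapsto e^{-\omega\|x-x'\|^2}$ has Hessian norm at most $2\omega$. Also $X$ is unbiased and $\mathbb E\|X-x_P\|^2\le1/M$. So, given $P$,
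$$\big|\mathbb Ee^{-\omega\|X-x'\|^2}-e^{-\omega\|x_P-x'\|^2}\big|\le\min(1,\omega/M)\le2(1-e^{-\omega/M}).$$
By Bernstein's theorem, $e^{-u^h}=\int e^{-\omega u}\,d\pi(\omega)$ for a probability measure $\pi$. Put $\delta_1=\bar F_{N_1}-\Phi(x_P)$. Integrating against $\pi$ gives, for every $x'$,
$$|\langle\Phi(x'),\delta_1\rangle|\le2M^{-h}\lesssim\lambda .$$
Hence $\|T^{1/2}\delta_1\|\lesssim\lambda$. Lemma 5.1 gives $\|\delta_1\|\lesssim\sqrt\lambda$. Hölder's inequality in the spectral decomposition of $T$ yields
$$|\langle w^*,\delta_1\rangle|\le L\,\|\delta_1\|^{2-c}\,\|T^{1/2}\delta_1\|^{c-1}\lesssim\lambda^{c/2}.$$
Choosing $\lambda\asymp t^{-h/(hc+1)}$ finishes the proof. ∎

## B Proofs of the Key Lemmas

### B.1 Proof of Lemma 5.1

Fix $P$ and write $x=x_P$. If $X$ is the mean of $\phi$ over $M$ points, then $\mathbb E\|X-x\|\le M^{-1/2}$. McDiarmid's inequality then gives $\mathbb E\|X-x\|^p\le C_pM^{-p/2}$ for every $p>0$. There are boundedly many sets $S$, each containing $\asymp N$ points. Since $R(1)=1$ and $\Phi$ is bounded and $h$-Hölder, the two bounds on $F_N$ follow.

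Write $\Phi=\Pi+\mathrm{Rem}$, where $\Pi$ is the Taylor polynomial of degree $q-1$ at $x$. On $\mathbb B$, we have $\|\mathrm{Rem}(z)\|\le L\|z-x\|^s$. Both $F_N$ and $\Delta_N$ are linear in $\Phi$, and the remainder contributes $\lesssim N^{-s/2}$ to each in root mean square. It remains to prove that
$$\mathbb E F_N[\Pi]=\Pi(x),\qquad \Delta_N[\Pi]\equiv0.\tag{10}$$

Expand a homogeneous term of degree $j\ge1$ in $X-x$ over the indices of the $M$ points. Tuples in which some index occurs exactly once have mean zero. Grouping the others by their pattern of equal indices gives a polynomial in $1/M$ of degree less than $j$ with no constant term. Thus, for every $M\ge1$,
$$\mathbb E\,\Pi(X)=\Pi(x)+\sum_{1\le i<q}\beta_iM^{-i},$$
with coefficients that do not depend on $M$. The statistic $M_j$ uses $M=N/2^{j+1}$ points. Since $R(1)=1$ and $R(2^i)=0$ for $1\le i<q$, we obtain the first identity in (10), and also $\mathbb E\Delta_N[\Pi]=0$.

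The statistic $\Delta_N[\Pi]$ is a symmetric function of the $2^q$ group means. Apply the calculation just made to groups of one point, re-expanding $\Pi$ about their common mean. It shows that this function has mean zero whenever its arguments are i.i.d. from any finitely supported law.

Take the law $\sum_{j\le2^q}\pi_j\delta_{z_j}$. The mean is a homogeneous polynomial in $\pi$ that vanishes on the simplex, and therefore vanishes identically. Its coefficient of $\prod_j\pi_j$ is $(2^q)!$ times the value of the function at $(z_1,\dots,z_{2^q})$. This proves the second identity. ∎

### B.2 Proof of Lemma 5.2

Put $\gamma_\ell=1/(16\sqrt{\nu_\ell})$ and $M=\lceil e^{d/20}\rceil$. For every level and every symbol, independently draw a list of $M$ uniform words in $\{\pm1\}^d$. Given $a$, choose $C_\ell$ uniformly from the list of $a_\ell$, independently over $\ell$. Let $P_a$ be the product distribution with mean $\sum_\ell\gamma_\ell C_\ell$. Each coordinate of this mean has absolute value at most $1/15$.

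**Choosing the lists.** By Hoeffding's inequality, two uniform words differ in fewer than $d/4$ places with probability at most $e^{-d/8}$. There are $O(e^{d/10})$ pairs of words as $d\to\infty$. So with probability tending to one, all pairs satisfy $\|C-C'\|\ge\sqrt d$.

Fix $\ell$, a sample size $k<\nu_\ell$, and the words at all other levels. Let $Q_C$ be the law of $k$ points when $C_\ell=C$, and let $\bar Q$ be its average over all $C\in\{\pm1\}^d$. Both laws are products over the $d$ coordinates.

In one coordinate, let $O_\pm$ be the two possible laws and $\bar O$ their average. By (11), $H^2(O_+,O_-)\le5k\gamma_\ell^2\le1/48$. Moreover,
$$\frac12\sum_\pm\int\frac{O_\pm^2}{\bar O}=1+\frac12\int\frac{(O_+-O_-)^2}{O_++O_-}\le1+H^2(O_+,O_-).$$
For a random list, it follows that
$$\mathbb E\,\chi^2\Big(\frac1M\sum_{C\in\text{list}}Q_C\ \Big\|\ \bar Q\Big)=\frac1M\,\mathbb E_C\,\chi^2(Q_C\|\bar Q)\le\frac{e^{d/48}}M\longrightarrow0 .$$
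The bound is uniform in the words at the other levels.

Let $\mathcal L_k^a$ be the law of $k$ points given $a$ and the lists. Let $a[k]$ be obtained from $a$ by replacing each symbol with $\nu_\ell>k$ by a fixed default. Change the symbols one at a time and use the convexity of total variation. This gives $\mathbb E\,\mathrm{TV}(\mathcal L_k^a,\mathcal L_k^{a[k]})\to0$.

There are finitely many pairs $(a,k)$ with $k\le t$. For large $d$, we can therefore fix lists whose words are separated as above and for which all these distances are at most $\delta/(2t)$.

**The simulator.** Draw $Z_k$ from its conditional law under $\mathcal L_k^{a[k]}$, given the earlier outputs. When the past has law $\mathcal L^a_{k-1}$, the expected total variation between this conditional law and the true one is at most
$$2\,\mathrm{TV}(\mathcal L_k^a,\mathcal L_k^{a[k]})\le\delta/t .$$
Coupling the two processes step by step proves part 2.

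**The map $\Psi$.** A *node* at level $\ell$ is a sequence of words $(C_1,\dots,C_\ell)$. Its center is $d^{-1/2}\sum_{j\le\ell}\gamma_jC_j$. Attach to it a rescaled copy of a fixed smooth radial bump, equal to one within distance $\gamma_\ell/8$ of the center and zero beyond $\gamma_\ell/4$. Multiply the bump by $v_\ell(a_\ell)$, where $a_\ell$ is the symbol whose list contains $C_\ell$. Let $\Psi$ be the sum over all nodes.

Sibling centers are at least $\gamma_\ell$ apart. The support of a child's bump lies within $\frac54\gamma_{\ell+1}<\gamma_\ell/8$ of its parent's center. Thus bumps at the same level have disjoint supports, and the annuli on which bumps vary are disjoint across all levels. At the rescaled mean of $P_a$, the bumps of its own nodes equal one and all others vanish. This gives the required value.

The $j$-th derivative of the level-$\ell$ sum has norm $\lesssim\nu_\ell^{(j-s)/2}$, independently of $d$. These bounds are summable for $j<s$. If $s$ is an integer, the disjointness of the annuli bounds the $s$-th derivative of $\Psi$. If it is not, the derivatives of order $q-1$ at two points at distance $x$ differ by
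$$\lesssim\sum_\ell\nu_\ell^{(q-1-s)/2}\min\{1,\sqrt{\nu_\ell}\,x\}\lesssim x^{s-q+1}.$$
This proves part 1. ∎

## C Auxiliary Lemmas

We use standard facts about divergences (Tsybakov, 2009). For signs with means $x$ and $x'$,
$$H^2\le\mathrm{KL}\le\chi^2=\frac{(x-x')^2}{1-x'^2},\tag{11}$$
and $H^2$ is subadditive over products.

Under a sequential design, the KL divergence between two transcripts is the expected sum of the divergences of the individual steps. Since bags are independent, the law of each new observation depends only on the past of the bag being sampled.

**Lemma C.1** (Assouad's lemma). *Let $f_\theta=f^0+\sum_j\theta_jg_j$, where $\theta$ is a sign vector and the $g_j$ are orthogonal in $L^2(Q)$. Suppose every test law is at least $Q/2$. Let $K_j$ be the average over $\theta$ of the KL divergence between the data laws under $\theta$ and under $\theta$ with coordinate $j$ flipped. If*
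$$\sum_j\|g_j\|^2K_j\le\tfrac12\sum_j\|g_j\|^2,$$
*then every estimator has risk at least $\frac18\sum_j\|g_j\|^2$ for some $\theta$.*

*Proof.* Let $\hat\theta_j$ be the sign of $\langle\hat f-f^0,g_j\rangle_{L^2(Q)}$. By Bessel's inequality, the risk is at least $\frac12\sum_j\|g_j\|^2\,\mathbb P_\theta(\hat\theta_j\ne\theta_j)$. By Pinsker's and Jensen's inequalities, the average of this probability over $\theta$ is at least $(1-\sqrt{K_j/2})/2$. Apply Jensen's inequality once more, with weights proportional to $\|g_j\|^2$. ∎

**Lemma C.2.** *Let $\psi_\pm\ge1/4$ be densities with respect to a probability measure, with $|\psi_+-\psi_-|\le r$. Let $O_\pm$ be laws on another space. Then*
$$\mathrm{KL}\Big(\tfrac12(\psi_+\otimes O_++\psi_-\otimes O_-)\ \Big\|\ \tfrac12(\psi_-\otimes O_++\psi_+\otimes O_-)\Big)\le4r^2H^2(O_+,O_-).$$

*Proof.* The two mixtures differ by $\frac12(\psi_+-\psi_-)(O_+-O_-)$, and each is at least $\frac18(O_++O_-)$. Their $\chi^2$ divergence, which bounds the KL divergence, is therefore at most
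$$2r^2\int\frac{(O_+-O_-)^2}{O_++O_-}\le4r^2H^2(O_+,O_-).\qquad∎$$
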